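\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bl}{\boldsymbol{\ell}}

\title{The Approximation Threshold of Static Distributionally Robust\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
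We determine how well Markovian policies for static distributionally robust Markov decision processes can be optimized in polynomial time. Fix $K\ge2$ kernels and $T\ge3$ stages, and let the total cost lie in $[0,1]$. Unless $\mathrm{P}=\mathrm{NP}$, the infimum of the achievable additive errors is exactly $1-K^{3-T}$, for both non-randomized and randomized policies. For two kernels, there is thus an approximation scheme with three stages, while every error below $1/2$ is NP-hard to achieve with four. We also show that the problem admits no constant-factor approximation when the two kernels differ at only two state-action pairs. Under the same restriction, every additive error below one is NP-hard to achieve for the long-run average cost.
\end{abstract}

\section{Introduction}\label{sec_intro}

Let a Markov decision process (MDP) have $T$ stages, with disjoint finite state spaces $\cS_1=\{s_1\},\cS_2,\ldots,\cS_T$. Each state $s$ has a finite nonempty action set $\cA(s)$ and costs $c(s,a)$. The transition kernel is known only to belong to an ambiguity set $\{P_{(1)},\ldots,P_{(K)}\}$. In the static formulation, nature commits to one kernel for the whole horizon, so the robust value of a policy $\pi$ is
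\begin{align*}
V_r^\pi=\max_{1\le k\le K}V_k^\pi,\qquad
V_k^\pi=\EE^{\pi,P_{(k)}}\Big[\sum_{t=1}^T c(S_t,A_t)\,\Big|\,S_1=s_1\Big].
\end{align*}
We study the two problems
\begin{align}\label{eq_problem}
V^*_{\MD}=\min_{\pi\in\Pi_{\MD}}V_r^\pi,\qquad V^*_{\MR}=\min_{\pi\in\Pi_{\MR}}V_r^\pi,
\end{align}
over the non-randomized and the randomized Markovian policies, respectively. Note that $V^*_{\MR}\le V^*_{\MD}$. To give additive errors a scale, we take every finite-horizon instance to be \emph{normalized}: costs are nonnegative, and each trajectory that is possible under some kernel has total cost at most one.

Dynamic programming solves \eqref{eq_problem} when the ambiguity set is $\mathrm{s}$-rectangular, that is, when nature's choices at different states are independent \cite{letallec,wiesemann,lishapiro}. Without rectangularity, NP-hardness for an unbounded number of kernels appears in \cite{letallec,steimle}; see also \cite{buchholz} for weighted sums of values. The closest work to ours is that of Li \cite[Theorems 2.1 and 2.3]{li}, who proved that both problems in \eqref{eq_problem} are NP-hard for $K=2$. His reductions start from the partition problem, which is only weakly NP-hard. The horizon and the number of states at which the kernels differ both grow with the input. These theorems therefore leave room for an approximation scheme, and for exact algorithms when the horizon is short or the kernels differ at few states. Li also asks whether hardness persists for the average-cost criterion.

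Several later papers strengthen the lower bounds in other directions. Kitamura et al.\ \cite[Proposition 3.6]{kitamura} show that a constant additive error is NP-hard to achieve in discounted problems with a finite ambiguity set. Bovy et al.\ \cite{bovy} show that the exact threshold problem for $\Pi_{\MR}$ is complete for the existential theory of the reals. Neither statement bounds the number of kernels. Suilen and P\'erez \cite{suilen} classify the exact discounted problems for polytopic ambiguity sets. For two kernels and history-dependent policies, Raskin and Sankur \cite{raskin} had earlier proved NP-hardness of quantitative reachability, with the precision given in binary. We are not aware of matching upper and lower approximation bounds for \eqref{eq_problem}.

Our main result provides such bounds. For all fixed $K\ge2$ and $T\ge3$, and for both policy classes, the threshold for the additive error of polynomial-time algorithms is
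\begin{align*}
1-K^{3-T}.
\end{align*}
Every larger error is achievable (Theorems \ref{thm_md} and \ref{thm_mr}). For $T\ge4$, every smaller error is NP-hard to achieve (Theorem \ref{thm_main}). The two bounds in fact match at each prescribed optimal value. Taking $K=2$ strengthens both NP-hardness theorems of \cite{li}: the problems are strongly NP-hard with four stages, and they cannot be approximated within any factor.

We then ask how little ambiguity suffices for hardness. Two kernels that differ at one state form a rectangular set. We show that a difference at two state-action pairs already rules out every constant approximation factor (Theorem \ref{thm_two}). Under the average-cost criterion it rules out every additive error below one (Theorem \ref{thm_avg}), which answers the question of \cite{li}. Finally, suppose two kernels differ in at most $d$ stages and a policy of zero cost exists. Then the threshold for $\Pi_{\MR}$ is $1-2^{1-d}$, with no bound on the horizon (Theorems \ref{thm_stages} and \ref{thm_stages_alg}).

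\paragraph{Notations.}
We write $[K]=\{1,\ldots,K\}$ and $\cS=\bigcup_t\cS_t$. The set of distributions on a finite set $X$ is $\Delta_X$, and $\nu(f)$ is the mean of $f$ under $\nu\in\Delta_X$. A state-action pair is \emph{ambiguous} if the kernels do not all agree on it, and a stage is ambiguous if it contains such a pair. Instances are given by explicit rational tables. In our constructions, a state whose actions are not mentioned has a single action, and unmentioned costs are zero.

\section{Computational Hardness}\label{sec_hard}

Our reductions start from Label Cover. An instance consists of a bipartite graph $(\cU,\cW,E)$, alphabets $L$ and $M$, and a map $\phi_e:L\to M$ for each edge. All vertices of $\cU$ have the same positive degree. Labelings $\ell:\cU\to L$ and $\mu:\cW\to M$ satisfy the edge $e=(u,w)$ if $\phi_e(\ell(u))=\mu(w)$. We use the following standard consequence of the PCP theorem and parallel repetition \cite{as,almss,raz}; see \cite{feige} for the regular form.
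\begin{quote}
For every $\delta_0>0$ there are fixed alphabets $L,M$ and a polynomial-time map from 3-CNF formulas to Label Cover instances with the following property. If the formula is satisfiable, some labelings satisfy all edges. Otherwise, all labelings satisfy at most a fraction $\delta_0$ of the edges.
\end{quote}
We first convert this into a statement about steering $K$ distributions to disjoint sets. The construction adapts the partition systems of Feige \cite{feige}, which are also used for welfare maximization in \cite{klmm}. The analysis is a standard long-code decoding argument (cf.\ \cite{hastad}).

\begin{lemma}\label{lem_sep}
Fix $K\ge2$ and $\eta\in(0,1)$. From a 3-CNF formula one can construct in polynomial time finite sets $\cU,L,X$ and distributions $\nu_{k,u,\ell}\in\Delta_X$, for $(k,u,\ell)\in[K]\times\cU\times L$, with the following properties. Write
\begin{align*}
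\Lambda_k(f)=\frac1{|\cU|}\sum_{u\in\cU}\max_{\ell\in L}\nu_{k,u,\ell}(f).
\end{align*}
\begin{enumerate}
\item[(a)] If the formula is satisfiable, there are $\ell^*:\cU\to L$ and $\chi:X\to[K]$ such that $\chi=k$ on the support of $\nu_{k,u,\ell^*(u)}$, for all $k$ and $u$.
\item[(b)] Otherwise, $\sum_k\Lambda_k(f_k)\le1+\eta$ for all $f_1,\ldots,f_K:X\to[0,1]$ with $\sum_kf_k\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho=\eta/(2K)$, and take the Label Cover instance for $\delta_0=\rho^3/K$. Let $X=\cW\times[K]^M$. To sample $(w,z)$ from $\nu_{k,u,\ell}$, choose a uniform edge $e=(u,w)$ at $u$. Then choose $z\in[K]^M$ uniformly subject to $z_{\phi_e(\ell)}=k$. If $(\ell^*,\mu)$ satisfies all edges, then $\chi(w,z)=z_{\mu(w)}$ proves (a).

For (b), fix $k$. With $z$ uniform on $[K]^M$, define
\begin{align*}
m_k(w)=\EE f_k(w,z),\qquad b(w,i)=\EE[f_k(w,z)\mid z_i=k]-m_k(w),\quad i\in M.
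\end{align*}
The functions $\psi_i(z)=(K\one\{z_i=k\}-1)/\sqrt{K-1}$ are orthonormal, and $\EE[f_k(w,z)\psi_i(z)]=b(w,i)/\sqrt{K-1}$. Bessel's inequality gives $\sum_i b(w,i)^2\le K$. Hence the set $I(w)=\{i:b(w,i)>\rho\}$ has at most $K/\rho^2$ elements.

Let $\ell(u)$ attain the maximum in $\Lambda_k(f_k)$, and let $q$ be the fraction of edges $e=(u,w)$ with $\phi_e(\ell(u))\in I(w)$. Label each $w$ by a uniform element of $I(w)$, or arbitrarily if $I(w)$ is empty. In expectation this satisfies at least a fraction $q\rho^2/K$ of the edges, so $q\le K\delta_0/\rho^2=\rho$. Since $b\le1$, averaging over a uniform edge $e=(u,w)$ gives
\begin{align*}
\Lambda_k(f_k)=\EE_e\big[m_k(w)+b(w,\phi_e(\ell(u)))\big]\le\EE_e[m_k(w)]+2\rho.
\end{align*}
Sum over $k$ and use $\sum_km_k(w)\le1$.
\end{proof}

The lemma suggests a two-step test. The policy first supplies a label, and the active kernel $P_{(k)}$ draws $x$ from $\nu_{k,u,\ell}$. The policy must then name $k$ after seeing $x$. Running such tests one after another loses a factor of $K$ only every second stage. To obtain the exact threshold we overlap them, so that each action answers one test and supplies labels for the next. The policy then sees the next question while answering, and could use it to correlate its answers across stages. We prevent this by showing it a long list of questions, of which only one is used.

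\begin{theorem}[Hardness of approximation for $\Pi_{\MD}$ and $\Pi_{\MR}$]\label{thm_main}
Fix $K\ge2$, $\epsilon\in(0,1)$ and a rational $v\in[0,1)$. Given a 3-CNF formula and $T\ge4$, one can construct an instance with $K$ kernels and $T$ stages, in time polynomial in $T$ and the size of the formula, such that
\begin{align*}
&V^*_{\MD}=V^*_{\MR}=v &&\text{if the formula is satisfiable},\\
&V^*_{\MD}\ge V^*_{\MR}\ge1-(1-v)(1/K+\epsilon)^{T-3}&&\text{otherwise}.
\end{align*}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem_sep} with $\eta=\epsilon/5$, and put $D=\lceil\eta^{-4}\rceil$. Let $\cS_2=\cU^D$. For $3\le t\le T$, let $\cS_t$ be a copy of $(X\times\cU^D)\cup\{\bot\}$. Given $\bu\in\cU^D$ and $\bl\in L^D$, a \emph{$k$-probe} produces a state $(x,\bu')$ as follows. Choose $i\in[D]$ uniformly, draw $x$ from $\nu_{k,u_i,\ell_i}$, and draw an independent uniform list $\bu'\in\cU^D$. The kernel $P_{(k)}$ is defined by these rules.
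\begin{itemize}
\item From $s_1$, move to a uniform $\bu\in\cS_2$.
\item At $\bu\in\cS_2$ the actions are $\bl\in L^D$. The next state is produced by a $k$-probe.
\item At $(x,\bu)\in\cS_t$ with $3\le t<T$, the actions are $(j,\bl)\in[K]\times L^D$. We call $j$ the \emph{guess}. The next state is produced by a $k$-probe if $j=k$, and is $\bot$ otherwise.
\item From $\bot$, move to $\bot$.
\end{itemize}
At stage $T$, the state $\bot$ costs $1$ and every other state costs $v$. Since $D$ is a constant, the instance has polynomial size. Say that the process \emph{survives} if it ends outside $\bot$. Then
\begin{align}\label{eq_survive}
V_k^\pi=1-(1-v)\Pr\nolimits^{\pi,P_{(k)}}(\text{survival}).
\end{align}

Suppose the formula is satisfiable. Always use the labels $\ell_i=\ell^*(u_i)$ and the guess $j=\chi(x)$. Under $P_{(k)}$ every probe produces an $x$ with $\chi(x)=k$, so this non-randomized policy survives with probability one. By \eqref{eq_survive}, both optimal values equal $v$.

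Now suppose the formula is unsatisfiable, and fix $\pi\in\Pi_{\MR}$. For $3\le t<T$, let $g_{k,t}(x,\bu)$ be the probability that $\pi$ guesses $k$ at $(x,\bu)\in\cS_t$. With $\bu$ uniform, set
\begin{align*}
f_{k,t}(x)=\EE_{\bu}\,g_{k,t}(x,\bu),\qquad \lambda_{k,t}=\Lambda_k(f_{k,t}).
\end{align*}
Since $\sum_kf_{k,t}=1$, Lemma \ref{lem_sep}(b) gives
\begin{align}\label{eq_lambda}
\sum_{k}\lambda_{k,t}\le1+\eta.
\end{align}

Fix $k$. For $3\le t\le T$, let $F_t(x)$ be the survival probability under $(\pi,P_{(k)})$ from $(x,\bu)\in\cS_t$, averaged over uniform $\bu$. Define
\begin{align*}
G_t(\bu)=\frac1D\sum_{i=1}^D\max_{\ell\in L}\nu_{k,u_i,\ell}(F_t),\qquad
\alpha_t=\EE_{\bu}G_t(\bu)=\Lambda_k(F_t).
\end{align*}
We have $F_T=1$ and $\alpha_T=1$, and we set $\alpha_{T+1}=1$. Whatever labels are used, a $k$-probe from the list $\bu$ into stage $t$ leads to survival with probability at most $G_t(\bu)$. Here we use that $\pi$ is Markovian and that the new list is drawn independently. Thus the survival probability from $s_1$ is at most $\alpha_3$, and
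\begin{align}\label{eq_F}
F_t(x)\le\EE_{\bu}\big[g_{k,t}(x,\bu)\,G_{t+1}(\bu)\big],\qquad3\le t<T.
\end{align}
In particular, $F_t\le\alpha_{t+1}$ for all $3\le t\le T$. It follows that for $3\le t<T$, the variable $G_{t+1}(\bu)$ is an average of $D$ independent variables in $[0,\alpha_{t+2}]$, each with mean $\alpha_{t+1}$. Bounding its variance gives
\begin{align*}
\EE_{\bu}\,|G_{t+1}(\bu)-\alpha_{t+1}|\le\alpha_{t+2}/\sqrt D\le\eta^2\alpha_{t+2}.
\end{align*}
Together with \eqref{eq_F}, this yields $F_t\le\alpha_{t+1}f_{k,t}+\eta^2\alpha_{t+2}$. The functional $\Lambda_k$ is monotone, is positively homogeneous, and commutes with adding constants. Therefore $\alpha_t\le\lambda_{k,t}\alpha_{t+1}+\eta^2\alpha_{t+2}$, which implies
\begin{align*}
\alpha_t+\eta\alpha_{t+1}\le(\lambda_{k,t}+\eta)(\alpha_{t+1}+\eta\alpha_{t+2}).
\end{align*}
Iterating over $t$, we obtain
\begin{align*}
\Pr\nolimits^{\pi,P_{(k)}}(\text{survival})\le\alpha_3\le(1+\eta)\prod_{t=3}^{T-1}(\lambda_{k,t}+\eta).
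\end{align*}
The smallest of these $K$ bounds is at most their geometric mean. Applying the arithmetic-geometric mean inequality and \eqref{eq_lambda} at each stage gives
\begin{align*}
\min_k\Pr\nolimits^{\pi,P_{(k)}}(\text{survival})\le(1+\eta)(1/K+2\eta)^{T-3}\le(1/K+5\eta)^{T-3},
\end{align*}
where the last step uses $T\ge4$. The theorem follows from \eqref{eq_survive}.
\end{proof}

\begin{remark}
For $v=0$ the costs lie in $\{0,1\}$. The number of actions per state is bounded by a constant, and the transition probabilities have polynomially bounded denominators. Hence both problems in \eqref{eq_problem} are strongly NP-hard for $K=2$ and $T=4$. Since the optimal value in the satisfiable case is zero, no multiplicative guarantee on the cost is possible unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

We next restrict where the kernels may differ. For the rest of this section, $K=2$. Given the output of Lemma~\ref{lem_sep}, a \emph{block} consists of three consecutive layers of states: the entrances $[2]\times\cU$, the set $X$, and two exits $o_1,o_2$. At the entrance $(k,u)$, action $\ell\in L$ leads to a sample of $\nu_{k,u,\ell}$. At $x\in X$, action $j\in[2]$ leads to $o_j$. These transitions are the same under both kernels.

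\emph{Entering on side $k$} means moving to $(k,u)$ with $u$ uniform. For a Markovian policy, let $p_k$ be the probability of reaching $o_k$ after entering on side $k$. Then $p_k\le\Lambda_k(f_k)$, where $f_k(x)$ is the probability of action $k$ at $x$. By Lemma \ref{lem_sep},
\begin{align}\label{eq_block}
\begin{aligned}
&p_1=p_2=1\ \text{ for some }\pi\in\Pi_{\MD}&&\text{if the formula is satisfiable},\\
&p_1+p_2\le1+\eta\ \text{ for all }\pi\in\Pi_{\MR}&&\text{otherwise}.
\end{aligned}
\end{align}

\begin{theorem}[Two ambiguous state-action pairs]\label{thm_two}
Consider instances with $K=2$, $T=5$ and exactly two ambiguous state-action pairs. For every rational $\delta\in(0,1/3)$, it is NP-hard to distinguish $V^*_{\MD}\le\delta^2$ from $V^*_{\MR}\ge\delta/3$. Moreover, for every fixed $\beta\in(0,1)$, it is NP-hard to approximate either value within a factor $2^{N^\beta}$, where $N$ is the encoding length.
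\end{theorem}

\begin{proof}
Place one block, with $\eta=1/3$, in stages $2$ to $4$. Stage $5$ has three states, with costs $0$, $\delta$ and $1$. Under $P_{(1)}$, the process enters the block from $s_1$ on side $1$. Under $P_{(2)}$, it enters on side $2$ with probability $\delta$, and otherwise follows a separate unambiguous path to the state of cost $0$. The exit $o_2$ leads to the state of cost $\delta$ under both kernels. The exit $o_1$ leads to cost $0$ under $P_{(1)}$ and to cost $1$ under $P_{(2)}$. Only the actions at $s_1$ and $o_1$ are ambiguous, and
\begin{align*}
V_1^\pi=\delta(1-p_1),\qquad V_2^\pi=\delta(1-p_2)+\delta^2p_2.
\end{align*}
In the first case of \eqref{eq_block}, $V^*_{\MD}\le\delta^2$. In the second, $V_1^\pi+V_2^\pi\ge2\delta/3$ for every $\pi\in\Pi_{\MR}$.

For the last claim, take $\delta=2^{-m}$. A formula of size $n$ gives $N\le m\,n^{O(1)}$, and the ratio between the two cases is $2^m/3$. This exceeds $2^{N^\beta}$ when $m$ is a sufficiently large fixed power of $n$.
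\end{proof}

\begin{theorem}[Few ambiguous stages]\label{thm_stages}
Fix $d\ge2$ and $\epsilon\in(0,1/2)$. Consider instances with $K=2$ and with $2d-1$ ambiguous state-action pairs, lying in $d$ stages. It is NP-hard to distinguish $V^*_{\MD}=0$ from $V^*_{\MR}\ge1-2^{1-d}-\epsilon$.
\end{theorem}

\begin{proof}
Place $d-1$ blocks in sequence. Under $P_{(k)}$, the process enters the first block from $s_1$ on side $k$. From the exit $o_k$ of a block it enters the next block on side $k$, or ends at cost $0$ after the last block. From the other exit it follows an unambiguous path to a terminal state of cost $1$. Only $s_1$ and the exits have ambiguous actions.

Let $p_{k,r}$ be the value of $p_k$ in block $r$, so that $1-V_k^\pi=\prod_rp_{k,r}$. In the first case of \eqref{eq_block}, $V^*_{\MD}=0$. In the second,
\begin{align*}
1-V_r^\pi\le\prod_{i=1}^{d-1}\sqrt{p_{1,i}\,p_{2,i}}\le\Big(\frac{1+\eta}2\Big)^{d-1},
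\end{align*}
which is at most $2^{1-d}+\epsilon$ for small enough $\eta$.
\end{proof}

With an infinite horizon, a single block can be reused. In the next theorem the state space, the kernels and the costs do not depend on time, and
\begin{align*}
V_k^\pi=\limsup_{n\to\infty}\frac1n\,\EE^{\pi,P_{(k)}}\Big[\sum_{t=1}^nc(S_t,A_t)\Big]
\end{align*}
for a given initial state. Markovian policies may still depend on time.

\begin{theorem}[Average cost]\label{thm_avg}
Fix a rational $\delta\in(0,1)$. Consider average-cost instances with $K=2$, costs in $\{0,1\}$ and exactly two ambiguous state-action pairs. It is NP-hard to distinguish the following two cases:
\begin{enumerate}
\item[(a)] some stationary non-randomized policy has $V_r^\pi\le\delta$;
\item[(b)] every randomized Markovian policy has $V_r^\pi=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take one block with $\eta=1/3$, and add an absorbing state $\bot$ of cost $1$. The initial state is $o_1$. Under $P_{(k)}$, the process moves from $o_j$ to $\bot$ with probability $\delta\one\{j\ne k\}$, and otherwise enters the block on side $k$. Only the two exits have ambiguous actions, and $V_k^\pi$ equals the probability of absorption.

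If the formula is satisfiable, use the policy from \eqref{eq_block} in every pass through the block. Absorption is then possible only at the first transition, which gives (a).

Otherwise, fix a Markovian policy. Under either kernel, the $i$-th pass occupies times $3i-1$, $3i$ and $3i+1$. The decision rules at these times define numbers $p_{1,i},p_{2,i}$ with $p_{1,i}+p_{2,i}\le4/3$. Under $P_{(k)}$, the probability of being outside $\bot$ at time $3n+2$ is at most $\prod_{i\le n}(1-\delta(1-p_{k,i}))$. The product of these two bounds is at most $e^{-2\delta n/3}$. Hence
\begin{align}\label{eq_absorb}
\max_k\Pr\nolimits^{\pi,P_{(k)}}(S_{3n+2}=\bot)\ge1-e^{-\delta n/3}.
\end{align}
Letting $n\to\infty$ gives (b).
\end{proof}

\section{Matching Algorithms}\label{sec_alg}

We return to a finite horizon $T\ge3$, and write $\theta=K^{3-T}$. At stage $T$ a cheapest action is optimal under every kernel, so we may assume that each state of $\cS_T$ has one action. For a trajectory $\tau=(s_1,a_1,\ldots,s_T,a_T)$, let $P_{(k)}(\tau)$ be the product of its transition probabilities, and let $R(\tau)$ be one minus its total cost. Then
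\begin{align}\label{eq_paths}
J_k(\pi):=1-V_k^\pi=\sum_\tau P_{(k)}(\tau)\,R(\tau)\prod_{t=1}^T\pi(a_t|s_t).
\end{align}
By normalization, $R(\tau)\in[0,1]$ whenever $P_{(k)}(\tau)>0$.

Both of the next two algorithms optimize the first two stages jointly for all kernels. In each of the stages $3,\ldots,T-1$ they give every kernel an equal share of the decision. We start with non-randomized policies, for which the shares have to be realized by distributing the states among the kernels.

\begin{theorem}[Approximation for $\Pi_{\MD}$]\label{thm_md}
Fix $K\ge2$, $T\ge3$ and a rational $\epsilon\in(0,1)$. A deterministic polynomial-time algorithm finds $\pi\in\Pi_{\MD}$ with
\begin{align*}
V_r^\pi\le1-\theta(1-V^*_{\MD})+\epsilon.
\end{align*}
\end{theorem}

\begin{proof}
Put $\eta=\epsilon^2/(KT)$. Enumerate all sets $H\subset\cS$ with $s_1\in H$ and $|H|\le KT/\eta$, together with all choices of actions $h(s)$ for $s\in H$. There are polynomially many such pairs $(H,h)$. For each of them, consider variables $q_k(s,a)\ge0$, and $y(\cdot|s)\in\Delta_{\cA(s)}$ for $s\in\cS_2\setminus H$. Write $q_k(s)=\sum_aq_k(s,a)$. Minimize $\max_k\sum_{s,a}q_k(s,a)c(s,a)$ subject to the following constraints for every $k$:
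\begin{align*}
&q_k(s_1)=1,\qquad q_k(s')=\sum_{s\in\cS_t}\sum_aq_k(s,a)P_{(k)}(s'|s,a)&&(t<T,\ s'\in\cS_{t+1}),\\
&q_k(s,a)=0&&(s\in H,\ a\ne h(s)),\\
&q_k(s)\le\eta&&(s\notin H),\\
&q_k(s,a)=P_{(k)}(s|s_1,h(s_1))\,y(a|s)&&(s\in\cS_2\setminus H).
\end{align*}
This is a linear program. Keep a pair $(H,h)$ and a solution with the smallest objective value.

This value is at most $V^*_{\MD}$. To see this, take an optimal policy in $\Pi_{\MD}$, and consider the states that it visits with probability above $\eta$ under some kernel. The visiting probabilities sum to $T$ under each kernel, so there are at most $KT/\eta$ such states, and $s_1$ is one of them. For this set and the policy's actions on it, the policy's occupancy measures are feasible.

Define $\sigma^k\in\Pi_{\MR}$ to play $h$ on $H$, to play $y$ on $\cS_2\setminus H$, and to play $a$ with probability $q_k(s,a)/q_k(s)$ at every other state (arbitrarily if $q_k(s)=0$). By induction over the stages, $q_k$ is the occupancy measure of $(\sigma^k,P_{(k)})$. Hence $J_k(\sigma^k)\ge1-V^*_{\MD}$. Let $B$ be the set of states outside $H$ in stages $3,\ldots,T-1$. The $K$ policies agree outside $B$.

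We now round. Independently for each state $s$, draw $\kappa_s$ uniformly from $[K]$, and then draw an action $\hat\pi(s)$ from $\sigma^{\kappa_s}(\cdot|s)$. This defines a random policy $\hat\pi\in\Pi_{\MD}$. Set
\begin{align*}
I_k(s,a)=\begin{cases}\one\{\hat\pi(s)=a,\ \kappa_s=k\},&s\in B,\\ \one\{\hat\pi(s)=a\},&s\notin B,\end{cases}
\qquad Y_{k,\tau}=P_{(k)}(\tau)\prod_{t=1}^TI_k(s_t,a_t),
\end{align*}
and let $Z_k=\sum_\tau R(\tau)Y_{k,\tau}$. The mean of $I_k(s,a)$ is $\sigma^k(a|s)/K$ on $B$ and $\sigma^k(a|s)$ elsewhere. A trajectory contains at most $T-3$ states of $B$, so \eqref{eq_paths} gives
\begin{align}\label{eq_Z}
J_k(\hat\pi)\ge Z_k,\qquad \EE Z_k\ge\theta J_k(\sigma^k)\ge\theta(1-V^*_{\MD}).
\end{align}

Next we bound the variance of $Z_k$. For $s\in H$ the variables $I_k(s,a)$ are deterministic. Thus $Y_{k,\tau}$ and $Y_{k,\tau'}$ are independent unless $\tau$ and $\tau'$ share a state outside $H$, and $\operatorname{Var}Z_k$ is at most the sum of $\EE[Y_{k,\tau}Y_{k,\tau'}]$ over the ordered pairs that do. Group these pairs by their first common state $s\notin H$. Split each trajectory, and the product $Y_{k,\tau}$, just before the action at $s$.

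For every outcome of the rounding, the suffix factors sum to at most one over all suffixes from $s$, because $\sum_aI_k(s',a)\le1$ at every state $s'$. Membership in the group depends only on the two prefixes. Before $s$ these share no state outside $H$, so their factors are independent. The expected factors of all prefixes ending at $s$ sum to at most $q_k(s)$. The group therefore contributes at most $q_k(s)^2$, and
\begin{align*}
\operatorname{Var}Z_k\le\sum_{s\notin H}q_k(s)^2\le\eta T.
\end{align*}

It follows that $\Phi=\sum_k(Z_k-\EE Z_k)^2$ has mean at most $\epsilon^2$. Since $T$ is fixed, $\Phi$ expands into polynomially many terms, each involving the draws at no more than $2T$ states. Its conditional expectation given the draws at any set of states can thus be computed exactly in polynomial time. Fix the draws one state at a time, without increasing this conditional expectation. The final outcome has $\Phi\le\epsilon^2$, so $Z_k\ge\EE Z_k-\epsilon$ for all $k$. The claim follows from \eqref{eq_Z}.
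\end{proof}

For randomized policies, the horizon and the accuracy can be part of the input.

\begin{theorem}[Approximation for $\Pi_{\MR}$]\label{thm_mr}
Fix $K\ge2$. Given an instance with $T\ge3$ and a rational $\epsilon\in(0,1)$, one can find, in time polynomial in the encoding length and $1/\epsilon$, a policy $\pi\in\Pi_{\MR}$ with
\begin{align*}
V_r^\pi\le1-(1-\epsilon)\,\theta\,(1-V^*_{\MR}).
\end{align*}
\end{theorem}

\begin{proof}
By backward induction, compute for each $k$ a policy $\sigma^k\in\Pi_{\MD}$ that is optimal for $P_{(k)}$ from every state. Let $\bar\sigma(\cdot|s)=\frac1K\sum_k\sigma^k(\cdot|s)$. Write $(p,y,\sigma)$ for the policy that plays $p\in\Delta_{\cA(s_1)}$ at stage $1$, the rule $y$ at stage $2$, and $\sigma$ afterwards. Let $(p^*,y^*,\sigma^*)$ be optimal in $\Pi_{\MR}$. We have $\bar\sigma\ge\sigma^k/K$ in stages $3,\ldots,T-1$, and $\bar\sigma=\sigma^k$ at stage $T$. By \eqref{eq_paths} and the optimality of $\sigma^k$,
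\begin{align}\label{eq_mix}
J_k(p^*,y^*,\bar\sigma)\ge\theta J_k(p^*,y^*,\sigma^k)\ge\theta J_k(p^*,y^*,\sigma^*)\ge\theta(1-V^*_{\MR}).
\end{align}

Consider the linear program of maximizing $z$ subject to $p\in\Delta_{\cA(s_1)}$ and $z\le J_k(p,y^*,\bar\sigma)$ for all $k$. It has $|\cA(s_1)|+1$ variables and only $K+1$ constraints other than $p\ge0$. Hence it has an optimal vertex at which $p$ has at most $K$ positive entries. Let $m=\lceil K/\epsilon\rceil$. The numbers $\lceil(m-K)p_a\rceil/m$ sum to at most one. Adding the deficit to one action in the support of $p$ gives a distribution $p'\ge(1-\epsilon)p$. It has at most $K$ positive entries, all multiples of $1/m$. Each $J_k$ is linear in $p$ with nonnegative coefficients, so \eqref{eq_mix} implies
\begin{align*}
\min_kJ_k(p',y^*,\bar\sigma)\ge(1-\epsilon)\,\theta\,(1-V^*_{\MR}).
\end{align*}
There are at most $((m+1)|\cA(s_1)|)^K$ distributions of this form. For each such $p'$, maximize $\min_kJ_k(p',y,\bar\sigma)$ over $y$ by linear programming. Return the best policy found.
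\end{proof}

\begin{corollary}[Approximation threshold]\label{cor_threshold}
Fix $K\ge2$, $T\ge3$, and either policy class. For every constant $\xi>1-K^{3-T}$, a policy within additive error $\xi$ of the optimum in that class can be found in polynomial time. For every constant $0\le\xi<1-K^{3-T}$, this task is NP-hard.
\end{corollary}

\begin{proof}
The policies of Theorems \ref{thm_md} and \ref{thm_mr} have error at most $1-\theta+\epsilon$. For the second claim, necessarily $T\ge4$. Apply Theorem \ref{thm_main} with $v=0$, and with $\epsilon$ so small that $1-(1/K+\epsilon)^{T-3}>\xi$. A policy with error at most $\xi$ then has robust value at most $\xi$ exactly when the formula is satisfiable. This value can be computed in polynomial time.
\end{proof}

\begin{remark}
The bounds also match at each rational optimal value $v\in[0,1)$, where the threshold for the value of the returned policy is $1-K^{3-T}(1-v)$. For $\Pi_{\MR}$ and a growing horizon, Theorem \ref{thm_mr} approximates the robust reward $1-V_r^\pi$ within the factor $(1-\epsilon)K^{3-T}$. By Theorem \ref{thm_main}, the base $K$ cannot be replaced by a smaller constant unless $\mathrm{P}=\mathrm{NP}$.
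\end{remark}

\begin{remark}
The algorithms use several known devices. Enumerating large items before solving a linear program is classical for multidimensional knapsack problems \cite{frieze}, and the derandomization is the method of conditional expectations \cite{raghavan}. The support bound goes back to Shapley and Snow \cite{shapley}, and was used to compute minmax values of multi-player games in \cite{hansen}. An exponential loss from independent randomization also occurs in adversarial team games, where it is bounded in terms of the number of actions and called the price of uncorrelation \cite{basilico}.
\end{remark}

Our last algorithm matches Theorem \ref{thm_stages}. Equal mixing may lose a factor of two at every stage. We instead choose the mixing weights so that a loss occurs only at ambiguous stages.

\begin{theorem}[Approximation with few ambiguous stages]\label{thm_stages_alg}
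Suppose $K=2$, at most $d\ge1$ stages are ambiguous, and $V^*_{\MR}=0$. For any rational $\epsilon\in(0,1)$, one can find $\pi\in\Pi_{\MR}$ with $V_r^\pi\le1-2^{1-d}+\epsilon$, in time polynomial in the encoding length and $1/\epsilon$.
\end{theorem}

\begin{proof}
Let $\sigma^k\in\Pi_{\MD}$ be optimal for $P_{(k)}$ from every state, and let $\cZ_k$ be the set of states where its cost-to-go is zero. At $s\in\cZ_k$, the action $\sigma^k(s)$ costs nothing, and all its successors under $P_{(k)}$ lie in $\cZ_k$. Put $m=\lceil T/\epsilon\rceil$. Define $b_T=1$ and, for $t<T$,
\begin{align*}
b_t'=\begin{cases}b_{t+1}/2&\text{if stage $t$ is ambiguous},\\ b_{t+1}&\text{otherwise},\end{cases}
\qquad b_t=\max\{0,\,b_t'-1/m\}.
\end{align*}
We construct a policy backward in time. Let $W_k(s)$ be the probability that it incurs no cost from $s$ onward under $P_{(k)}$. For $s\in\cS_t$ we maintain
\begin{align}\label{eq_inv}
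W_k(s)\ge b_t\ \text{ if }s\in\cZ_k,\qquad W_1(s)+W_2(s)\ge2b_t\ \text{ if }s\in\cZ_1\cup\cZ_2.
\end{align}
This holds at stage $T$, where $W_1=W_2=1$ on $\cZ_1\cup\cZ_2$.

Let $t<T$ and $s\in\cS_t\cap\cZ_k$. Let $w^k=(w_1^k,w_2^k)$ be the value of $(W_1(s),W_2(s))$ that results from playing $\sigma^k(s)$. By \eqref{eq_inv} at stage $t+1$, we have $w_k^k\ge b_{t+1}\ge b_t'$. We also have
\begin{align}\label{eq_sum}
w_1^k+w_2^k\ge2b_t'.
\end{align}
At an ambiguous stage this follows from $w_k^k\ge b_{t+1}=2b_t'$. At any other stage, the successor has the same law under both kernels and lies in $\cZ_k$, so \eqref{eq_sum} follows by averaging the second inequality of \eqref{eq_inv}.

If $s$ lies in exactly one set $\cZ_k$, play $\sigma^k(s)$. If it lies in neither, play any fixed action. If it lies in both, we claim that the segment from $w^1$ to $w^2$ contains a point with both coordinates at least $b_t'$. If $w_2^1\ge b_t'$, take $w^1$. Otherwise, since $w_2^2\ge b_t'$, some point of the segment has second coordinate exactly $b_t'$, and \eqref{eq_sum} bounds its first coordinate. Mix $\sigma^1(s)$ and $\sigma^2(s)$ with the corresponding weights, rounded to multiples of $1/m$. Rounding changes each coordinate by at most $1/m$, so \eqref{eq_inv} holds at stage $t$. Since all action probabilities are multiples of $1/m$, the numbers $W_k(s)$ have polynomial encoding length.

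If no stage is ambiguous, return $\sigma^1$. Otherwise let $t_0$ be the first ambiguous stage. At most $d-1$ later stages are ambiguous, so $b_{t_0+1}\ge2^{1-d}-T/m\ge2^{1-d}-\epsilon$. Keep the constructed policy after stage $t_0$. The state-action occupancy measure in stages $1,\ldots,t_0$ does not depend on the kernel, and $V_1^\pi,V_2^\pi$ are linear in it. We can therefore minimize $V_r^\pi$ over the decision rules of these stages by linear programming, and we return the resulting policy.

One feasible choice is to follow a policy of zero robust cost through stage $t_0$. Under $P_{(k)}$ it incurs no cost in those stages and reaches $\cZ_k\cap\cS_{t_0+1}$ almost surely. By \eqref{eq_inv}, the total cost is then zero with probability at least $b_{t_0+1}$. By normalization, the returned policy has robust value at most $1-b_{t_0+1}$.
\end{proof}

\paragraph{Dynamic Formulation.}
A tractable substitute for \eqref{eq_problem} lets nature choose a kernel afresh at every stage \cite{lishapiro}. Its optimal policy does not attain the threshold of Corollary \ref{cor_threshold}. Take $K=2$ and $T=3$, with two actions at $s_1$. The first leads to a sure cost of $1-\epsilon$. The second leads under $P_{(k)}$ to a state $k\in\cS_2$, and from a state $j\in\{1,2\}$ the kernel $P_{(k)}$ leads to the terminal cost $\one\{j\ne k\}$. The second action has static value $0$ and dynamic value $1$. The dynamic formulation thus selects the first action and has static error $1-\epsilon$, whereas the threshold for three stages is zero.

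\section{Concluding Remarks}

The instance of Theorem \ref{thm_avg} also gives a gap for the discounted cost $(1-\gamma)\EE[\sum_{t\ge1}\gamma^{t-1}c(S_t,A_t)]$. In the satisfiable case the optimal robust value is at most $\delta$. Otherwise, by \eqref{eq_absorb}, it is at least $\gamma^{3n+1}(1-e^{-\delta n/3})$ for every $n$. This exceeds $1-\delta$ for a suitable $n$ and every fixed $\gamma$ close enough to one.

For stationary policies, average-cost hardness does not require an absorbing state. Modify both kernels so that at every step the process restarts at $o_1$ with probability $1-\gamma$. Every stationary policy then induces an aperiodic unichain, and its average cost equals its discounted cost in the original instance. The gap between $\delta$ and $1-\delta$ is preserved, and still only two state-action pairs are ambiguous.

Two questions remain open. Theorem \ref{thm_stages_alg} assumes an optimal value of zero, and we do not know the additive threshold for $d$ ambiguous stages and an unbounded horizon without this assumption. The algorithm of Theorem \ref{thm_md} is polynomial only for fixed $T$ and $\epsilon$, and we do not know whether the guarantee of Theorem \ref{thm_mr} extends to non-randomized policies.

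\begin{thebibliography}{99}
\small

\bibitem{almss}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3):501--555, 1998.

\bibitem{as}
S.~Arora and S.~Safra.
Probabilistic checking of proofs: A new characterization of NP.
\emph{Journal of the ACM}, 45(1):70--122, 1998.

\bibitem{basilico}
N.~Basilico, A.~Celli, G.~De~Nittis, and N.~Gatti.
Team-maxmin equilibrium: Efficiency bounds and algorithms.
In \emph{AAAI}, 2017. arXiv:1611.06134.

\bibitem{bovy}
E.~M. Bovy, C.~Probine, M.~Suilen, U.~Topcu, and N.~Jansen.
On the complexity gap between POMDPs and multi-environment POMDPs.
arXiv:2610.15010, 2026.

\bibitem{buchholz}
P.~Buchholz and D.~Scheftelowitsch.
Computation of weighted sums of rewards for concurrent MDPs.
\emph{Mathematical Methods of Operations Research}, 89:1--42, 2019.

\bibitem{feige}
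U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{frieze}
A.~M. Frieze and M.~R.~B. Clarke.
Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: Worst-case and probabilistic analyses.
\emph{European Journal of Operational Research}, 15(1):100--109, 1984.

\bibitem{hansen}
K.~A. Hansen, T.~D. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen.
Approximability and parameterized complexity of minmax values.
In \emph{WINE}, 2008. arXiv:0806.4344.

\bibitem{hastad}
J.~H{\aa}stad.
Some optimal inapproximability results.
\emph{Journal of the ACM}, 48(4):798--859, 2001.

\bibitem{klmm}
S.~Khot, R.~J. Lipton, E.~Markakis, and A.~Mehta.
Inapproximability results for combinatorial auctions with submodular utility functions.
\emph{Algorithmica}, 52:3--18, 2008.

\bibitem{kitamura}
T.~Kitamura, A.~Ghosh, A.~Ayoub, T.~D. Chu, and C.~Szepesv\'ari.
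Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions.
arXiv:2604.21177, 2026.

\bibitem{letallec}
Y.~Le~Tallec.
\emph{Robust, Risk-Sensitive, and Data-Driven Control of Markov Decision Processes}.
PhD thesis, Massachusetts Institute of Technology, 2007.

\bibitem{li}
Y.~Li.
Computational hardness of static distributionally robust Markov decision processes.
arXiv:2511.02224, 2025.

\bibitem{lishapiro}
Y.~Li and A.~Shapiro.
Rectangularity and duality of distributionally robust Markov decision processes.
\emph{Mathematical Programming}, 2025.

\bibitem{raghavan}
P.~Raghavan.
Probabilistic construction of deterministic algorithms: Approximating packing integer programs.
\emph{Journal of Computer and System Sciences}, 37(2):130--143, 1988.

\bibitem{raskin}
J.-F. Raskin and O.~Sankur.
Multiple-environment Markov decision processes.
In \emph{FSTTCS}, 2014. arXiv:1405.4733.

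\bibitem{raz}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3):763--803, 1998.

\bibitem{shapley}
L.~S. Shapley and R.~N. Snow.
Basic solutions of discrete games.
In \emph{Contributions to the Theory of Games I}, pages 27--35. Princeton University Press, 1950.

\bibitem{steimle}
L.~N. Steimle, D.~L. Kaufman, and B.~T. Denton.
Multi-model Markov decision processes.
\emph{IISE Transactions}, 53(10):1124--1139, 2021.

\bibitem{suilen}
M.~Suilen and G.~A. P\'erez.
The complete computational complexity of discounted robust Markov decision processes.
arXiv:2612.22698, 2026.

\bibitem{wiesemann}
W.~Wiesemann, D.~Kuhn, and B.~Rustem.
Robust Markov decision processes.
\emph{Mathematics of Operations Research}, 38(1):153--183, 2013.

\end{thebibliography}

\end{document}
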